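# Exact conic relaxations of a single chance constraint in the maximum probability shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum probability shortest path problem, arcs consume normally distributed resources, and one seeks the path most likely to respect the resource limits. The known second-order cone relaxations leave a gap, which is closed by branching. We ask whether a small convex relaxation can have no gap. For one resource, independent arcs and no cost bound, this leads to the convex hull of the paths together with their standard deviations. We describe this polyhedron by a semidefinite system of quadratic size on series-parallel networks, and of quasi-polynomial size on all acyclic networks. We also give series-parallel instances with $n$ arcs and integer variances for which it has a second-order cone description of size $O(n^2)$, whereas every exact linear description has size $2^{\Omega(n)}$. The same separation follows for explicit polytopes with irrational vertices.

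*Keywords:* Stochastic shortest path; Chance constraints; Extended formulations; Semidefinite programming; Second-order cone programming

## 1. Introduction

The shortest path problem has an ideal linear formulation: in an acyclic network, flow conservation and nonnegativity describe the convex hull of the paths. This formulation no longer suffices when arc lengths are random and one maximizes the probability of meeting a limit. For normal distributions, the probability depends on the standard deviation of the path, which is not additive.

Several algorithms are known for one resource and independent arcs. Nikolova et al. [18] gave an exact algorithm of running time $n^{O(\log n)}$ for the case where some path meets the limit in expectation. Nikolova [17] developed approximation schemes. On the polyhedral side, Atamtürk and Narayanan [2] used polymatroids [9] to describe the convex hull of the mean-risk objective over the unit cube, with exponentially many linear inequalities.

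Cheng and Lisser [8] introduced the problem with several resources and a cost bound, called SRCSP, and solved it by branch-and-bound over second-order cone programming (SOCP) relaxations. They strengthened their joint relaxation by multiplying the flow equations by auxiliary variables [8, constraint (17)]. Their bounds can still be far from the optimum. Part of this gap is unrelated to the cost bound and to the interaction of the resources, for it already occurs with a single chance constraint.

In this paper, we ask whether that part of the gap can be removed by a small convex relaxation, and which cones are needed. For one resource, independent arcs with positive variances and no cost bound, we prove the following results, where $n$ is the number of arcs.

1. Products of the flow equations, together with one semidefinite constraint of order $n+1$, give an exact relaxation on every series-parallel network. Every acyclic network has an exact semidefinite relaxation of size $n^{O(\log n)}$.
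2. For an explicit family of series-parallel instances, there is an exact SOCP relaxation of size $O(n^2)$, but every exact linear relaxation needs $\Omega(2^{n/8}/n)$ inequalities, even with additional variables and arbitrary real coefficients.

These results concern formulations, and we claim no faster algorithm. The second also bears on the general theory of extended formulations. Fawzi et al. [10] asked for polytopes whose semidefinite descriptions are much smaller, for instance exponentially smaller, than their linear ones. The largest earlier gap that we know of is the polynomial one of Fawzi, Saunderson and Parrilo [11]. Our polytopes have quadratic against exponential size, and they only need three-dimensional cones. Their vertices are irrational, which is essential to the proof.

Section 2 defines exact relaxations. Section 3 gives the semidefinite relaxation, and Section 4 compares linear and SOCP relaxations. Section 5 treats several resources, and Section 6 concludes.

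## 2. SRCSP formulation and exact relaxations

Let $G$ be an acyclic digraph with $m$ nodes, $n$ arcs, source $s$ and sink $t$. Let $M$ be its node–arc incidence matrix, and let $b$ equal $1$ at $s$, $-1$ at $t$ and $0$ elsewhere. The problem of [8] is

$$
\begin{aligned}
\text{(SRCSP)}\qquad \max\quad & \Pr\{\tilde a_k^Tx\le d_k,\ k=1,\dots,K\}\\
\text{s.t.}\quad & c^Tx\le C,\qquad Mx=b,\qquad x\in\{0,1\}^n,
\end{aligned}
$$

where the $\tilde a_k$ are independent normal vectors with means $\mu_k$ and covariance matrices $V_k$.

**Assumptions.** The arcs are independent and have positive variances, so $V_k=\operatorname{Diag}(v_k)$ with $v_k>0$. Every arc lies on an $s$–$t$ path. Parallel arcs are allowed, and can be subdivided if a simple graph is wanted. Until Section 5 we take $K=1$, drop the index $k$ and omit the cost bound.

A *path* is an $s$–$t$ path unless other ends are named. For a set $B$ of arcs, $\chi(B)$ is its incidence vector and $y(B)=y^T\chi(B)$. A *flow of value* $a$ is a vector $x\ge0$ with $Mx=ab$. It is a nonnegative combination of paths with total weight $a$.

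Let $F$ be the standard normal distribution function and let $\frac12\le p<1$. A path $P$ meets the limit $d$ with probability at least $p$ if and only if

$$\mu(P)+F^{-1}(p)\sqrt{v(P)}\le d .$$

We therefore study the polyhedron

$$H(G,v)=\operatorname{conv}\left\{(\chi(P),\tau):\ P\text{ a path},\ \tau\ge\sqrt{v(P)}\right\}. \tag{1}$$

By the separation theorem, $H(G,v)$ is the only convex set containing these points over which the minimum of $\mu^Tx+F^{-1}(p)\tau$ is correct for all $\mu\in\mathbb R^n$ and all such $p$. We call a relaxation *exact*, or a *description* of $H(G,v)$, if its projection onto $(x,\tau)$ equals $H(G,v)$. It may depend on $G$ and $v$ in any way.

The *size* of a relaxation is the sum of the orders of its linear matrix inequalities. A linear inequality counts one, a three-dimensional second-order cone counts two, and equations and variables are free.

A network is *series-parallel* if it is built from single arcs by series and parallel compositions. A *chain* with $r$ stages is the series composition of $r$ pairs of parallel arcs $e_i,e_i'$.

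## 3. Semidefinite relaxation of the individual chance constraint

We begin with a small instance. Take a chain with $r$ stages in which every arc has mean $0$ and variance $1$, and let $d=\sqrt r$. Every path has probability $F(1)\approx0.84$. The relaxation of [8, Section 3] uses

$$Mx=b,\qquad x\ge0,\qquad (x^TVx)^{1/2}\le\tau . \tag{2}$$

Splitting the flow evenly halves $x^TVx$, which gives the bound $F(\sqrt2)\approx0.92$. The bound stays above $F(1)$ as long as one stage is unfixed. Hence branching on arcs needs $2^r$ leaves to close the gap.

We replace (2) by the following system, where $X$ is a symmetric $n\times n$ matrix:

$$Mx=b,\qquad x\ge0, \tag{3}$$

$$\operatorname{tr}(VX)\le\tau,\qquad \begin{pmatrix}\tau&x^T\\ x&X\end{pmatrix}\succeq0, \tag{4}$$

$$MX=b\,\operatorname{diag}(X)^T,\qquad X\ge0\ \text{ entrywise}. \tag{5}$$

If $x=\chi(P)$ and $\tau\ge\sqrt{v(P)}$, then $X=xx^T/\tau$ satisfies (3)–(5). By convexity, the projection of the system contains $H(G,v)$. Moreover, (4) gives $xx^T\preceq\tau X$, so $x^TVx\le\tau^2$. Thus the system is at least as tight as (2).

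Constraint (5) says that column $e$ of $X$ is a flow of value $X_{ee}$. It comes from multiplying the flow constraints by $x_e/\tau$. Such products go back to Adams and Sherali [1], and related semidefinite relaxations of quadratic shortest paths were studied by Hu and Sotirov [13].

### 3.1. Series-parallel networks

An *antichain* is a set of arcs, possibly empty, that meets every path at most once. The next lemma decomposes a flow and the variance vector in a compatible way. It is in the spirit of the greedy compositions of Bein, Brucker and Hoffman [4].

**Lemma 3.1.1.** *Let $G$ be series-parallel and let $x$ be a flow. There are finite decompositions*

$$x=\sum_i\kappa_i\chi(P_i),\qquad v=\sum_j\lambda_j\chi(B_j)$$

*into paths $P_i$ and antichains $B_j$, with positive coefficients, such that*

$$P_i\cap B_j\ne\emptyset\ \Longrightarrow\ P_{i'}\cap B_{j'}\ne\emptyset\quad\text{for all } i'\le i,\ j'\le j. \tag{6}$$

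**Proof.** Splitting a term of either sum into consecutive copies preserves (6). Also, if every path meets an initial segment of the antichains, we obtain (6) by sorting the paths by decreasing length of that segment. The same holds with the roles of paths and antichains exchanged.

We use induction on $G$. The case of a single arc is immediate, with an empty list of paths if $x=0$. Otherwise, apply the induction hypothesis to the two components of $G$.

For a series composition, the two flows have the same value. Split paths until the two path lists have the same sequence of coefficients, and concatenate their $i$th paths for each $i$. Keep all the antichains of both components. Each is an antichain of $G$ and meets an initial segment of the new paths. Sorting the antichains gives (6).

For a parallel composition, append an empty antichain to one list, if necessary, so that the two antichain lists have the same total coefficient. Split antichains until the lists have the same sequence of coefficients, and take the union of their $j$th antichains for each $j$. These unions are antichains, because each path stays in one component. Keep all the paths of both components. Each meets an initial segment of the new antichains, and sorting the paths gives (6). □

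**Theorem 3.1.2.** *If $G$ is series-parallel, then (3)–(5) is an exact relaxation, of size $O(n^2)$.*

**Proof.** Let $(x,\tau,X)$ satisfy (3)–(5). Take the decompositions of Lemma 3.1.1, so that $\sum_i\kappa_i=1$. Put

$$T_0=0,\qquad T_j=\sqrt{\lambda_1+\dots+\lambda_j},\qquad \eta_j=T_j-T_{j-1},\qquad y=\sum_j\eta_j\chi(B_j).$$

Here $\eta$ is Edmonds' greedy vector [9] for the square root. If $P_i$ meets exactly $B_1,\dots,B_j$, then $v(P_i)=T_j^2$ and $y(P_i)=T_j$. Hence

$$y^Tx=\sum_i\kappa_i\sqrt{v(P_i)}, \tag{7}$$

and $(x,y^Tx)\in H(G,v)$. It remains to prove that $y^Tx\le\tau$.

Let $\delta=\operatorname{diag}(X)$. A flow sends at most its value through an antichain, so (5) gives

$$\chi(B_j)^TX\chi(B_{j'})\le\delta(B_{j'}).$$

As $X$ is symmetric, we may use the larger of the two indices on the right. The products $\eta_j\eta_{j'}$ with $\max(j,j')=h$ are nonnegative and sum to $T_h^2-T_{h-1}^2=\lambda_h$. Therefore

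$$y^TXy\le\sum_h\lambda_h\,\delta(B_h)=v^T\delta=\operatorname{tr}(VX)\le\tau .$$

The semidefinite constraint gives $\tau\ge0$ and $(y^Tx)^2\le\tau\,y^TXy\le\tau^2$. □

The substitution of Charnes and Cooper [7] now removes the binary search on $p$ as well.

**Corollary 3.1.3.** *Let $G$ be series-parallel, and suppose that some path has $\mu(P)\le d$. Let $p^*$ be the largest probability with which a path meets the limit $d$. Then $F^{-1}(p^*)$ is the optimal value of*

$$
\begin{aligned}
\max\quad & d\alpha-\mu^Tu\\
\text{s.t.}\quad & Mu=\alpha b,\qquad MU=b\,\operatorname{diag}(U)^T,\qquad u\ge0,\quad U\ge0,\\
& \operatorname{tr}(VU)\le1,\qquad U\succeq uu^T .
\end{aligned}
$$

**Proof.** Put $z^*=F^{-1}(p^*)\ge0$. The inequality $d-\mu^Tx\le z^*\tau$ holds at the points in (1), hence on $H(G,v)$. A feasible solution has $\alpha\ge0$. If $\alpha=0$, then $u=0$ and the objective is $0$. If $\alpha>0$, then $(x,\tau,X)=(u,1,U)/\alpha$ satisfies (3)–(5), and the objective is $(d-\mu^Tx)/\tau\le z^*$ by Theorem 3.1.2. An optimal path $P$ attains $z^*$ with $\alpha=v(P)^{-1/2}$, $u=\alpha\chi(P)$ and $U=uu^T$. □

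### 3.2. General acyclic networks

We unfold the network by the classical halving of paths, which also underlies the running time in [18].

**Theorem 3.2.1.** *For every acyclic $G$, the polyhedron $H(G,v)$ has a semidefinite description of size $O(\hat n^2)$, where $\hat n=n(2m)^{\lceil\log_2m\rceil}$. If the nodes lie in layers of at most $\omega$ nodes and every arc goes from one layer to the next, one may take $\hat n=n(2\omega)^{\lceil\log_2m\rceil}$, which is polynomial for fixed $\omega$.*

**Proof.** Suppose that $i\ne j$ and that $G$ has an $i$–$j$ path with at most $2^l$ arcs. We build a series-parallel network $G^l_{ij}$ whose paths are copies of exactly these paths, with repetitions allowed.

The network $G^0_{ij}$ consists of the arcs from $i$ to $j$. The network $G^{l+1}_{ij}$ is the parallel composition of $G^l_{ij}$ and of the series compositions of $G^l_{ih}$ with $G^l_{hj}$, over $h\ne i,j$. We use fresh copies and omit undefined terms. Since $G$ is acyclic, every concatenation of paths is a path. By induction, $G^l_{ij}$ has the stated property and at most $n(2m)^l$ arcs.

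Let $\hat G=G^{l}_{st}$ with $l=\lceil\log_2m\rceil$, and let $\hat v$ give each copy the variance of its original. Summing the coordinates of the copies of each arc maps the paths of $\hat G$ onto those of $G$ and preserves variances. It therefore maps $H(\hat G,\hat v)$ onto $H(G,v)$, and Theorem 3.1.2 applies.

In the layered case, it suffices to use the series compositions with $h$ in one middle layer between $i$ and $j$. Each halving then multiplies the number of arcs by at most $2\omega$. □

## 4. Linear and second-order cone relaxations

Since $H(G,v)$ is a polyhedron, one might expect that the semidefinite constraint can be replaced by a few linear ones. We show that it cannot, even on instances where second-order cones suffice.

### 4.1. A lower bound for linear relaxations

We use the dimension count of Shoup and Smolensky [19], which Lokam [16] applied to square roots of primes in the study of matrix rigidity. Fiorini, Rothvoß and Tiwary [12] bounded the extension complexity of generic polygons by a related count of algebraically independent numbers.

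**Theorem 4.1.1.** *Let $P_1,\dots,P_\ell$, with $\ell\ge2$, be paths with integer variances, and suppose that $\prod_{j\in J}v(P_j)$ is not a square for any nonempty $J\subseteq\{1,\dots,\ell\}$. Let $R$ be the projection onto $(x,\tau)$ of a real linear system with $N$ inequalities, and suppose that*

$$\min\{\tau:(\chi(P_j),\tau)\in R\}=\sqrt{v(P_j)},\qquad j=1,\dots,\ell. \tag{8}$$

*Then*

$$N+n+1\ge\sqrt{\frac{\ell}{6\log_2\ell}} .$$

*In particular, this holds for every linear description of $H(G,v)$.*

**Proof.** Put $D=N+n+1$, and let $\sigma\in\mathbb R^N$ be the vector of slacks of the inequalities. As the variables range over the solutions of the equations of the system, $(x,\tau,\sigma)$ ranges over an affine subspace of $\mathbb R^D$. This subspace is defined by at most $D$ equations, so

$$R=\{(x,\tau):\ Ax+a\tau+E\sigma=f\text{ for some }\sigma\ge0\},$$

where $A,a,E,f$ have at most $D(D+1)$ entries in total. Let $\xi$ be the vector of these entries.

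By (8), $\sqrt{v(P_j)}$ is the optimal value of

$$\min\{\tau:\ a\tau+E\sigma=f-A\chi(P_j),\ \tau\ge0,\ \sigma\ge0\}.$$

This value is attained at a basic solution. By Cramer's rule,

$$\sqrt{v(P_j)}=\frac{g_j(\xi)}{h_j(\xi)},\qquad h_j(\xi)\ne0,$$

where $g_j$ and $h_j$ are polynomials with integer coefficients and degree at most $D$. For $J\subseteq\{1,\dots,\ell\}$, consider the number

$$\prod_{j\in J}g_j(\xi)\prod_{j\notin J}h_j(\xi)=\Bigl(\prod_{j=1}^{\ell}h_j(\xi)\Bigr)\sqrt{\prod_{j\in J}v(P_j)} . \tag{9}$$

By hypothesis, the $2^\ell$ integers under the root have distinct square-free parts. Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ [6]. So the $2^\ell$ numbers (9) are linearly independent over $\mathbb Q$.

On the other hand, these numbers lie in the rational span of the monomials in $\xi$ of degree at most $D\ell$. Counting the monomials gives

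$$2^\ell\le(D\ell+1)^{D(D+1)} .$$

If $D\le\ell$, then $D\ell+1\le\ell^3$, and it follows that $\ell\le6D^2\log_2\ell$. If $D>\ell$, the claimed bound is trivial.

Finally, $\chi(P_j)$ is not a convex combination of other binary vectors, so $H(G,v)$ satisfies (8). □

### 4.2. An exact SOCP relaxation for nearly uniform chains

Consider a chain with $r$ stages, and put $v_0=\sum_iv(e_i)$ and $w_i=v(e_i')-v(e_i)$. We call the chain *nearly uniform* if, for some $W>0$,

$$w_i\ge W\quad(i=1,\dots,r),\qquad \sum_{i=1}^r(w_i-W)\le W/4 . \tag{10}$$

A path that uses $j$ of the arcs $e_i'$ then has its standard deviation between

$$\underline\theta_j=\sqrt{v_0+jW}\qquad\text{and}\qquad\overline\theta_j=\sqrt{v_0+jW+W/4}.$$

We write one block of constraints for each $j$ and combine the blocks as in disjunctive programming [3]. The variables $x^j,u^j\in\mathbb R^n$ and $\lambda_j,\alpha_j,\tau_j$ are nonnegative and satisfy

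$$
\begin{aligned}
&Mx^j=\lambda_jb,\qquad Mu^j=\alpha_jb,\qquad \underline\theta_ju^j\le x^j\le\overline\theta_ju^j, && j=0,\dots,r,\\
&v^Tu^j\le\tau_j,\qquad \lambda_j^2\le\alpha_j\tau_j, && j=0,\dots,r,\\
&\textstyle\sum_j\lambda_j=1,\qquad x=\sum_jx^j,\qquad \tau\ge\sum_j\tau_j .
\end{aligned} \tag{11}
$$

**Theorem 4.2.1.** *For a nearly uniform chain, (11) is an exact relaxation. It has $O(r^2)$ linear inequalities and $r+1$ three-dimensional second-order cones.*

**Proof.** First, let $P$ use $j$ of the arcs $e_i'$, and put $\theta=\sqrt{v(P)}$. Set

$$x^j=\chi(P),\qquad u^j=\chi(P)/\theta,\qquad \lambda_j=1,\qquad \alpha_j=1/\theta,\qquad \tau_j=\theta,$$

and set the other blocks to zero. This satisfies (11) for every $\tau\ge\theta$. By convexity, the projection of (11) contains $H(G,v)$.

Second, take any solution of (11). Number the stages so that $x(e_1')\ge\dots\ge x(e_r')$. Let $P_j$ be the path that uses $e_i'$ for $i\le j$ and $e_i$ for $i>j$. Then $x$ is a convex combination of $\chi(P_0),\dots,\chi(P_r)$. Put

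$$T_j=\sqrt{v(P_j)},\qquad \eta_i=T_i-T_{i-1}>0,\qquad \rho_i=\frac{T_{i-1}+T_i}{2},$$

so that $w_i=2\eta_i\rho_i$. Choose $y\in\mathbb R^n$ with $y(P_0)=T_0$ and $y(e_i')-y(e_i)=\eta_i$. Then $y(P_j)=T_j$ for all $j$, and hence $(x,y^Tx)\in H(G,v)$. It suffices to prove that $y^Tx^j\le\tau_j$ for every $j$.

The numbers $\rho_i$ increase with $i$. For $j\ge1$ and for $j<r$, respectively, we have

$$\rho_j^2\le\tfrac12\bigl(\overline\theta_{j-1}^{\,2}+\overline\theta_j^{\,2}\bigr)=\underline\theta_j^2-W/4,\qquad
4\rho_{j+1}^2\ge(\underline\theta_j+\underline\theta_{j+1})^2\ge4\underline\theta_j^2+W=4\overline\theta_j^{\,2}.$$

Therefore

$$\rho_i\le\underline\theta_j\quad(i\le j),\qquad \rho_i\ge\overline\theta_j\quad(i>j). \tag{12}$$

At each stage, the two entries of $x^j$ sum to $\lambda_j$ and those of $u^j$ sum to $\alpha_j$. Eliminating the entries on the arcs of $P_j$ gives

$$
\begin{aligned}
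v^Tu^j-2y^Tx^j={}&\alpha_jT_j^2-2\lambda_jT_j+2\sum_{i>j}\eta_i\bigl(\rho_iu^j(e_i')-x^j(e_i')\bigr)\\
&+2\sum_{i\le j}\eta_i\bigl(x^j(e_i)-\rho_iu^j(e_i)\bigr).
\end{aligned}
$$

Both sums are nonnegative by (11) and (12). The cone constraint gives $\tau_j+\alpha_jT_j^2\ge2T_j\sqrt{\alpha_j\tau_j}\ge2\lambda_jT_j$. Consequently,

$$2y^Tx^j\le v^Tu^j+\tau_j\le2\tau_j . \qquad\square$$

### 4.3. Comparison of the two relaxations

For $g\ge7$, let $G_g$ be the chain with $2g$ stages, and thus $n=4g$ arcs, with variances

$$v(e_i)=1,\qquad v(e_i')=\begin{cases}1+2^{g+2}+2^{i-1},& i\le g,\\ 1+2^{g+2},& i>g.\end{cases}$$

Let $Q_g$ be the polytope obtained from $H(G_g,v)$ by adding the bound $\tau\le\sum_ev_e$.

**Theorem 4.3.1.** *Both $H(G_g,v)$ and $Q_g$ have SOCP descriptions of size $O(n^2)$. Every linear description of either set has $\Omega(2^{n/8}/n)$ inequalities.*

**Proof.** Condition (10) holds with $W=2^{g+2}$, so Theorem 4.2.1 gives the first claim.

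Choose the arcs $e_i'$ on any subset of the first $g$ stages, and complete the choice on the other stages so that exactly $g$ such arcs are used. The variances of these paths are the $2^g$ consecutive integers

$$2g+gW+h,\qquad h=0,\dots,2^g-1 .$$

For every prime $q$ with $2^{g-1}<q\le2^g$, one of these integers is a multiple $c_qq$ of $q$. Its cofactor satisfies

$$c_q\le\frac{2g+g2^{g+2}+2^g}{2^{g-1}}\le8g+4<2^{g-1}.$$

So $q$ divides $c_qq$ exactly once, and it divides none of the integers chosen for the other primes. No nonempty product of the chosen integers is therefore a square. By the prime number theorem, their number is $\ell=\Theta(2^g/g)$.

Both sets satisfy (8), and Theorem 4.1.1 gives $N=\Omega(2^{g/2}/g)$. □

The lower bound applies to exact descriptions only. Each cone in (11) has a polyhedral $\varepsilon$-approximation of size $O(\log(1/\varepsilon))$, by Ben-Tal and Nemirovski [5]. Theorem 4.3.1 shows that their theorem has no exact counterpart of polynomial size, even when the set being described is a polytope.

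## 5. Joint probabilistic constraints

Let $K>1$. Once a level $p_k\in[\frac12,1)$ is assigned to each resource, the resource constraints of SRCSP become

$$\mu_k^Tx+F^{-1}(p_k)\tau_k\le d_k,\qquad \tau_k\ge\sqrt{v_k^Tx},\qquad k=1,\dots,K.$$

The analogue of (1) is thus

$$H_K=\operatorname{conv}\left\{(\chi(P),\tau_1,\dots,\tau_K):\ P\text{ a path},\ \tau_k\ge\sqrt{v_k(P)},\ k=1,\dots,K\right\}.$$

Writing (4) and (5) once for each resource, with a common $x$, gives a relaxation of $H_K$ of size $O(Kn^2)$. It implies the cone constraints of the individual relaxation in [8, (20)], so its bound is never weaker than that one. Even a description of $H_K$ gives only a bound for SRCSP, because the cost bound and the resource limits can create fractional extreme points.

Part (a) below is the conic form of a known fact: epigraphs of submodular functions can be convexified separately (see [14]). Part (b) shows that some restriction is needed. It uses the theorem of Lee, Raghavendra and Steurer [15] that every semidefinite description of the correlation polytope $\operatorname{conv}\{zz^T:z\in\{0,1\}^r\}$ has size $2^{r^{\Omega(1)}}$.

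**Theorem 5.0.1.** *Let $G$ be a chain with $r$ stages.*

*(a) If $v_k(e_i')\ge v_k(e_i)$ for all $i$ and $k$, then the $K$ copies of (3)–(5) describe $H_K$.*

*(b) For $K=r(r-1)$ and suitable variances in $\{1,2\}$, every semidefinite description of $H_K$ has size $2^{r^{\Omega(1)}}$.*

**Proof.** (a) Given a feasible point, number the stages and decompose $x=\sum_j\kappa_j\chi(P_j)$ as in the proof of Theorem 4.2.1. For each $k$, write

$$v_k=\sum_iv_k(e_i)\,\chi(\{e_i,e_i'\})+\sum_i\bigl(v_k(e_i')-v_k(e_i)\bigr)\chi(\{e_i'\}),$$

and omit the zero terms. Every $P_j$ meets an initial segment of these antichains. The proof of Theorem 3.1.2 then gives $\tau_k\ge\sum_j\kappa_j\sqrt{v_k(P_j)}$. The decomposition of $x$ is the same for all $k$, so the point lies in $H_K$.

(b) Put $z_i=x(e_i')$. For each pair $i<j$, create two resources. The first has variance $2$ on $e_i'$ and $e_j'$, and the second has variance $2$ on $e_i'$ and $e_j$. All other variances are $1$. On a path, their standard deviations are

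$$\sqrt r+\beta(z_i+z_j)-\gamma z_iz_j\qquad\text{and}\qquad\sqrt r+\beta(z_i+1-z_j)-\gamma z_i(1-z_j),$$

where $\beta=\sqrt{r+1}-\sqrt r$ and $\gamma=2\sqrt{r+1}-\sqrt r-\sqrt{r+2}>0$. The corresponding variables $\tau_{ij}$ and $\tau_{ij}'$ therefore satisfy

$$\tau_{ij}+\tau_{ij}'\ge2\sqrt r+\beta(2z_i+1)-\gamma z_i$$

on $H_K$. The face on which all these inequalities are tight is the convex hull of the paths with their exact standard deviations. At those points, $z_iz_j$ is a fixed affine function of $z_i$, $z_j$ and $\tau_{ij}$. So the face maps affinely onto the correlation polytope. Adding equations and taking affine images do not increase the size of a description, and the claim follows from [15]. □

## 6. Conclusions

For one resource, independent arcs and no cost bound, the gap of the second-order cone relaxation can be removed without branching. A semidefinite system of quadratic size is exact on series-parallel networks, and one of quasi-polynomial size is exact on every acyclic network. Exact linear relaxations can require exponential size, even on chains where an SOCP of quadratic size suffices.

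We have not determined whether second-order cones give polynomial size on all series-parallel networks, nor whether the size in Theorem 3.2.1 is necessary. Our lower bound says nothing about polytopes with rational vertices. The practical effect of (3)–(5) inside a branch-and-bound method for the full SRCSP remains to be tested.
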